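# The Symmetric Traveling Salesman Polytope: A Characterization of the Star and Star-Tree Facets

Claude

*Autonomous unpublished manuscript*

Naddef and Rinaldi proved that the *path*, *wheelbarrow*, and *bicycle* inequalities define facets of STSP($n$), the symmetric traveling salesman polytope. These are the *star* inequalities of Fleischmann in which every handle interval has exactly the weight of its tooth. We determine the dimension of the face defined by an arbitrary star inequality. Its codimension is the nullity of an explicit linear system in the weights of the handles and teeth. This gives a necessary and sufficient facet condition, which can be tested in polynomial time for rational weights. The same formula holds for *star-tree* inequalities, obtained from clique trees by replacing each handle with a nested family of handles. For a single nested family and at least three teeth arranged as in a star, we also show that no other positive weights or right-hand side produce a facet.

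*Key words*: traveling salesman problem; polyhedron; facet; star inequality; clique tree

*MSC subject classification*: Primary: 90C57; secondary: 52B12

## 1. Introduction.

Many of the cutting planes used for the traveling salesman problem are weighted sums of cuts, defined by node sets called handles and teeth. Their validity usually follows from a short parity argument. Deciding which of them define facets has proved much harder.

Cornuéjols et al. [1] introduced the path, wheelbarrow, and bicycle (PWB) inequalities, which have nested handles and disjoint teeth, as facets of the graphical relaxation GTSP($n$). Naddef and Rinaldi [12, Theorem 3.3] proved that they define facets of STSP($n$). The weights of a PWB inequality are severely constrained: every maximal group of handles having the same intersection with a tooth must weigh exactly as much as that tooth.

Fleischmann [3] observed that "at most as much" suffices for validity, and so obtained the *star* inequalities. He also showed that, under certain conditions, they define facets of the graphical relaxation. His *hyperstar* inequalities [2] and the *binested* inequalities of Naddef [8] are larger valid classes, which also contain the clique-tree facets of Grötschel and Pulleyblank [5]; see Naddef and Pochet [9] for an account of such classes. By composing combs, Maurras and Nguyen [7] proved that certain stars and a large subset of the hyperstars define facets of STSP($n$). Other facet results, such as those on domino [13] and circlet inequalities [6], concern different families. To our knowledge, the stars that define facets of STSP($n$) have not been characterized.

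Our main result, Theorem 2.1, gives such a characterization, and indeed the dimension of the face of every star inequality. It applies more generally to *star trees*, in which disjoint nested families of handles are linked by teeth in the pattern of a clique tree. These are inequalities of hyperstar type; we use a separate name because we claim the result only for the class of Definition 2.1. The facet theorems for all PWB inequalities and for all clique trees are special cases. For one nested family, Theorem 5.1 adds that the resulting list of facets is complete among all positive weights and all right-hand sides. We claim no novelty for validity, and our statement on GTSP($n$) overlaps, for stars, with [3].

The overall plan of the proof follows Naddef and Rinaldi [10, 11, 12]: treat first the case in which the teeth cover all nodes, then add nodes one at a time, then compose. The connectivity property in Lemma 2.5(b) is modeled on their lifting conditions; related lifting results are due to Queyranne and Wang [14]. Since our faces need not be facets, we compute all the equations of a face directly, without invoking these lifting and composition theorems.

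Let $K_n=(V,E)$ be the complete graph. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. For $f\in\mathbb R^E$ and a multiset $F$ of edges, $f(F)$ is the sum of $f$ over $F$, and $\chi^F$ is the vector of multiplicities. A *tour* is a Hamiltonian cycle. A *walk* is a connected spanning multiset of edges with all degrees even. STSP($n$) and GTSP($n$) are the convex hulls of the tours and of the walks. Their dimensions are $|E|-n$ and $|E|$, respectively [1, 4]. A tour or walk is *tight* for an inequality if it satisfies it with equality.

We call $f$ *nodal* if $f(u,v)=\lambda_u+\lambda_v$ for some $\lambda\in\mathbb R^V$. Nodal vectors are constant on tours, and they form a space of dimension $n$.

In §2 we define the inequalities, state the main theorem, and construct tight tours. The theorem is proved in §3 and §4, which treat stars and their compositions. In §5 we classify the facets supported by a star and give examples.

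## 2. The star-tree inequalities.

A *nest* is a family $\mathcal N=\{H_1\supsetneq H_2\supsetneq\dots\supsetneq H_h\}$, $h\ge1$, of subsets of $V$ called *handles*. We call $H_1$ its *outer* and $H_h$ its *inner* handle. (This numbering is opposite to that of [12].)

DEFINITION 2.1. A *star-tree configuration* consists of one or more nests with pairwise disjoint outer handles, and of pairwise disjoint subsets of $V$ called *teeth*, such that:

(i) every tooth has a node that lies in no handle;

(ii) a tooth that intersects the outer handle of a nest also intersects its inner handle, in which case we say that it *meets* the nest;

(iii) for every nest, each node of $H_1\setminus H_h$ lies in a tooth;

(iv) every nest $\mathcal N$ is met by an odd number $k_{\mathcal N}\ge3$ of teeth;

(v) the bipartite graph joining each tooth to the nests it meets is a tree, the *incidence tree*.

A *star configuration* is a star-tree configuration with one nest.

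The *level* $\ell(v)$ of a node is the number of handles containing it. A node is *central* if its level is 0, *top* if it lies in an inner handle, and *free* if it lies in no tooth. Free nodes are central or top. There may be any number of them, including none.

If a tooth $T$ meets $\mathcal N$, group the handles of $\mathcal N$ according to their intersection with $T$. The groups, taken over all nests met by $T$, are the *intervals* of $T$.

A *weighting* $(a,b)$ assigns real numbers $a_H$ to the handles and $b_T$ to the teeth. Write $a(R)=\sum_{H\in R}a_H$ for a set $R$ of handles, and put

$$c^{a,b}=\sum_H a_H\chi^{\delta(H)}+\sum_T b_T\chi^{\delta(T)},\qquad \rho(a,b)=\sum_{\mathcal N}(k_{\mathcal N}+1)\,a(\mathcal N)+2\sum_T b_T .$$

DEFINITION 2.2. Let $(\alpha,\beta)$ be a weighting with all $\alpha_H>0$ that has the *interval property*

$$\alpha(R)\le\beta_T\quad\text{for every tooth $T$ and every interval $R$ of $T$.}\tag{1}$$

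The associated *star-tree inequality* (*star inequality*, if there is one nest) is $cx\ge c_0$, where $c=c^{\alpha,\beta}$ and $c_0=\rho(\alpha,\beta)$. An interval of $T$ is *saturated* if (1) holds for it with equality. We set

$$\mathcal D=\{(a,b)\mid a(R)=b_T\text{ for every tooth $T$ and every saturated interval $R$ of $T$}\}.$$

THEOREM 2.1. *The face defined by a star-tree inequality has codimension $\dim\mathcal D$, both in* STSP($n$) *and in* GTSP($n$). *In particular, it is a facet if and only if $\mathcal D$ consists of the multiples of $(\alpha,\beta)$.*

Call $f\in\mathbb R^E$ *flat* if it is constant on the tight tours. Call it *standard* if it is the sum of a nodal vector and a vector $c^{a,b}$ with $(a,b)\in\mathcal D$. Most of the work goes into showing that flat vectors are standard.

We first record the coefficients. Let $p(v)=\sum_{H\ni v}\alpha_H$ be the *height* of $v$. Let $\beta(v)=\beta_T$ for $v\in T$, and $\beta(v)=0$ for free $v$. If $\ell(u)\le\ell(v)$, the handles contribute $p(u)+p(v)$ to $c(u,v)$ when $u$ and $v$ lie in handles of different nests, and $p(v)-p(u)$ otherwise. The teeth contribute 0 when $u$ and $v$ lie in a common tooth, and $\beta(u)+\beta(v)$ otherwise. The same description applies to every $c^{a,b}$. Being a nonnegative combination of cuts, $c$ satisfies the triangle inequality.

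LEMMA 2.2. *A star-tree inequality is valid for* GTSP($n$). *A tight walk crosses each handle of a nest $\mathcal N$ at most $k_{\mathcal N}+1$ times.*

PROOF. Let $x$ represent a walk. Call an interval $R$ of $T$ *open* if no edge of the walk with both ends in $T$ crosses the handles of $R$. If $T$ has $j$ open intervals, their handles divide $T$ into $j+1$ nonempty parts, no two of which are joined by an edge of the walk. Hence $x(\delta(T))\ge2+2j$.

Suppose that $H\in\mathcal N$ lies in an open interval of exactly $m$ teeth. Then $x(\delta(H))\ge k_{\mathcal N}-m$, and therefore

$$x(\delta(H))\ge k_{\mathcal N}+1-2m.$$

For $m=0$ this uses that $x(\delta(H))$ is even. Adding all these inequalities with their weights gives $cx\ge c_0+2\sum(\beta_T-\alpha(R))\ge c_0$, where the sum runs over the teeth and their open intervals. For a tight walk, each of the added inequalities is an equation. □

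LEMMA 2.3. (a) *If $(a,b)\in\mathcal D$, every tight walk has $c^{a,b}$-length $\rho(a,b)$. In particular, standard vectors are flat.*

(b) *The vector $c^{a,b}$ is nodal only if $(a,b)=0$.*

PROOF. (a) For small $\varepsilon>0$, both weightings $(\alpha,\beta)\pm\varepsilon(a,b)$ satisfy Definition 2.2. The two inequalities are valid and their mean is $cx\ge c_0$, so a tight walk is tight for both.

(b) Let $f$ be the sum of $c^{a,b}$ and a nodal vector. Let $u\in T$ be central, let $r\in T\setminus\{u\}$, and let $q,q'\notin T$ be distinct central nodes not in a common tooth. The description of the coefficients gives

$$2b_T=f(r,q)+f(u,q')-f(r,u)-f(q,q').\tag{2}$$

Thus $f=0$ implies $b=0$. Now let $v$ lie in a handle of a nest, let $t\ne v$ be a top node of that nest, and let $u\neq u'$ be central. When $b=0$,

$$2\sum_{H\ni v}a_H=f(u,v)+f(u',t)-f(u,u')-f(v,t).$$

Every level of every nest is occupied, so $f=0$ also implies $a=0$. □

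### 2.1. Tight tours.

Introduce an auxiliary free central node $o\notin V$, so that $c(o,v)=p(v)+\beta(v)$. For a path $P$ with ends $y$ and $z$, possibly consisting of one node, let

$$\|P\|=c(o,y)+c(P)+c(z,o).$$

A *bouquet* is a partition of $V$ into paths with $\sum\|P\|\le c_0$. By the triangle inequality, joining two of its paths end to end gives another bouquet. Joining all of them into a cycle, in any order and with any orientations, gives a tour of length at most $c_0$. By Lemma 2.2, every such tour is tight and $\sum\|P\|=c_0$.

Choose arbitrarily a central node $s_T$ in each tooth $T$, and call it the *root* of $T$.

LEMMA 2.4. *Let $T$ be a tooth, and let $v$ be a node of $T\setminus\{s_T\}$ or a free top node of a nest met by $T$. There is a bouquet consisting of:*

(i) *a path $P_0$ from $s_T$ to $v$ with node set $T\cup\{v\}$;*

(ii) *a one-node path for each free central node;*

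(iii) *one or more paths whose ends are exactly the roots of the other teeth, each such root being adjacent on its path to a node of its own tooth.*

*In a star configuration, the roots in* (iii) *can be paired in any prescribed way.*

PROOF. For a tooth $S$, let $L(S)$ be the sum of $\alpha(\mathcal N)$ over the nests it meets. For $z\in S\setminus\{s_S\}$, define a Hamiltonian path $P(S,z)$ of $S$ as follows. Start at $s_S$ and visit the other central nodes of $S$. Then visit the nodes of $S$ nest by nest, in each nest by nondecreasing level, taking last the nest containing $z$, if there is one. The node $z$ itself is postponed to the very end. This path crosses each handle at most twice, and each handle containing $z$ once. Its length is therefore at most $2L(S)-p(z)$.

If $v\in T$, let $P_0=P(T,v)$. Otherwise let $P_0$ be $P(T,z)$ followed by $v$, where $z\in T$ is a top node of the nest containing $v$. In both cases $\|P_0\|\le2L(T)+2\beta_T$.

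Root the incidence tree at $T$. Each nest $\mathcal N$ has $k_{\mathcal N}-1$ children, which we pair arbitrarily. For a pair $S,S'$, choose top nodes $z\in S$ and $z'\in S'$ of $\mathcal N$, and join $P(S,z)$ to $P(S',z')$ by the edge $(z,z')$. In one pair of each nest, insert the free top nodes of the nest other than $v$ between $z$ and $z'$; this costs nothing. The path $P$ of the pair satisfies

$$\|P\|\le2L(S)+2L(S')-2\alpha(\mathcal N)+2\beta_S+2\beta_{S'}.$$

The paths in (ii) have $\|P\|=0$. Since $\sum_SL(S)=\sum_{\mathcal N}k_{\mathcal N}\alpha(\mathcal N)$, these bounds add up to $c_0$. □

For $v\in V$, let $G_v$ be the graph on $V\setminus\{v\}$ in which two nodes are adjacent if they are the two neighbors of $v$ in some tight tour.

LEMMA 2.5. (a) *If $u$ is a central node of a tooth $T$ and $y\notin T$, there is a Hamiltonian path $P$ from $u$ to $y$ with $\|P\|=c_0$ whose second node lies in $T$.*

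(b) *The graph $G_v$ is connected for every central node $v$.*

PROOF. (a) Take $s_T=u$. We apply Lemma 2.4 to a tooth $S\ne T$ in such a way that $y$ is an end of a path of type (i) or (ii). If $y$ lies in a tooth, take that tooth as $S$. If $y$ is a free top node, take any $S\neq T$ meeting its nest. If $y$ is free and central, take any $S\ne T$. The node $u$ is an end of a path of type (iii). Join all the paths into one that starts at $u$ and ends at $y$.

(b) Suppose first that $v$ lies in a tooth $T$, and take $s_T=v$. Closing the path of (a) shows that each $y\notin T$ is adjacent in $G_v$ to a node of $T\setminus\{v\}$. For $z\in T\setminus\{v\}$, take the bouquet with $P_0=(v,z_1,\dots,z_m)$ and $z_m=z$. Replacing $P_0$ by $(v,z_m,\dots,z_1)$ preserves $\|P_0\|$, because $c(o,z_i)=\beta_T+c(v,z_i)$. Hence $z$ is adjacent in $G_v$ to every root other than $v$, and $G_v$ is connected.

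If $v$ is free, it can be placed between any two other paths of a bouquet of Lemma 2.4. Hence the roots are pairwise adjacent in $G_v$, and every other node is adjacent to a root. □

## 3. The star inequalities.

In this section there is one nest, with handles $H_1,\dots,H_h$, and the teeth are $T_1,\dots,T_k$. We write $\beta_i$ and $b_i$ for the weights of $T_i$.

### 3.1. Stars without free nodes.

Order each tooth $T_i$ by nondecreasing level, breaking ties arbitrarily. Let $s_i$ and $t_i$ be its first and last nodes. To *ascend* or *descend* a tooth is to run through it in this order or in the reverse order.

A *lower hook* with tip $u\in T_i\setminus\{t_i\}$ is a Hamiltonian path of $T_i$ that decreases from $u$ to $s_i$ and then increases to $t_i$. An *upper hook* with tip $w\in T_j\setminus\{s_j\}$ is a Hamiltonian path of $T_j$ that increases from $w$ to $t_j$ and then decreases to $s_j$. The tips $u=s_i$ and $w=t_j$ are allowed. Such a pair $(u,w)$ is *admissible* if $i\ne j$ and $\ell(u)\le\ell(w)$.

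We use two kinds of tours.

A *basic tour* for an admissible pair $(u,w)$ goes from $t_i$ to $u$ along a lower hook, then to $w$, and then to $s_j$ along an upper hook. It next ascends and descends alternately the other $k-2$ teeth, in any order, and returns to $t_i$. It crosses every handle $k+1$ times and every tooth twice. Its $c^{a,b}$-length is therefore $\rho(a,b)$ for every weighting, and it is tight.

Let $R$ be an interval of $T_i$, and let $v<v'$ be the consecutive nodes of $T_i$ that its handles separate. A *split tour* for $R$ ascends $T_i$ from $s_i$ to $v$, ascends and descends alternately $k-2$ other teeth, descends $T_i$ from $t_i$ to $v'$, descends the remaining tooth, and returns to $s_i$. It crosses $T_i$ four times and the other teeth twice. It crosses the handles of $R$ exactly $k-1$ times and the other handles $k+1$ times. Its $c^{a,b}$-length is

$$\rho(a,b)+2\,(b_i-a(R)).\tag{3}$$

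THEOREM 3.1. *For a star inequality without free nodes, every flat vector is standard.*

PROOF. Let $f$ be flat.

CLAIM 3.1. *There are numbers $A(u)$ for $u\in T_i\setminus\{t_i\}$ and $B(w)$ for $w\in T_i\setminus\{s_i\}$, $1\le i\le k$, such that*

$$f(u,w)=A(u)+B(w)\quad\text{for $u<w$ in the same tooth.}\tag{4}$$

*Moreover, for admissible $(u,w)\in T_i\times T_j$, the number $f(u,w)-A(u)-B(w)$ depends only on $(i,j)$.*

PROOF. Let $T_i=\{v_1<\dots<v_m\}$, and let $g\geq 1$ and $g+3\le r\le m$. The paths

$$(v_{r-1},\dots,v_{g+2},\;v_{g+1},\;v_1,\dots,v_g,\;v_r,\dots,v_m),$$

$$(v_{r-1},\dots,v_{g+2},\;v_g,\dots,v_1,\;v_{g+1},\;v_r,\dots,v_m)$$

are lower hooks with the same tip. Complete them in the same way to basic tours for a pair $(v_{r-1},t_j)$. Comparing $f$-lengths gives

$$f(v_g,v_r)-f(v_{g+1},v_r)=f(v_g,v_{g+2})-f(v_{g+1},v_{g+2}).$$

Choose $A$ so that $A(v_g)-A(v_{g+1})$ equals the right-hand side for $1\le g\le m-2$. Then $f(v_g,v_r)-A(v_g)$ is the same for all $g<r$. Calling this number $B(v_r)$ gives (4).

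By (4), a lower hook with tip $u$ has $f$-length $K_i-A(u)$, and an upper hook with tip $w$ has $f$-length $K'_j-B(w)$, where $K_i$ and $K'_j$ depend only on the tooth. The second assertion follows by comparing basic tours that agree outside the two hooks and the edge $(u,w)$. □

CLAIM 3.2. *There are numbers $\xi_i$, $\eta_i$, and $\Lambda$ such that, for $i\ne j$,*

$$f(s_i,s_j)=\xi_i+\xi_j,\qquad f(t_i,t_j)=\eta_i+\eta_j,\qquad f(s_i,t_j)=\xi_i+\eta_j+\Lambda.$$

PROOF. For $k=3$, the first two systems are always solvable. Let $k\ge5$, and let $i,j,l,m$ be distinct. Some basic tour passes directly from $s_i$ to $s_j$, and later from $s_l$ to $s_m$. Replacing these edges by $(s_i,s_l)$ and $(s_j,s_m)$ gives a tour of the same $c$-length. Hence

$$f(s_i,s_j)+f(s_l,s_m)=f(s_i,s_l)+f(s_j,s_m).$$

Define $\xi_1,\xi_2,\xi_3$ from the triangle $s_1s_2s_3$, and put $\xi_i=f(s_1,s_i)-\xi_1$ for $i>3$. The displayed equations give the first formula, first for the edges at $s_2$ and then for the rest. The same exchange at the nodes $t_i$ gives the second formula.

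Finally, the $f$-length of a basic tour for $(s_i,t_j)$ is $f(s_i,t_j)-\xi_i-\eta_j$ plus a number independent of $i$ and $j$. This gives the third formula. □

END OF PROOF OF THEOREM 3.1. Define $b_i$ by $2b_i=\xi_i+\eta_i+\Lambda-f(s_i,t_i)$. On each tooth we may add a constant to $A$ and subtract it from $B$, so we may assume that $A(s_i)=\xi_i-b_i$. Then (4) gives $B(t_i)=\eta_i+\Lambda-b_i$. Complete the definitions by

$$B(s_i)=A(s_i),\qquad A(t_i)=B(t_i)-2\Lambda.$$

By the two claims,

$$f(u,w)=A(u)+B(w)+b_i+b_j\tag{5}$$

for all admissible $(u,w)\in T_i\times T_j$, and also for the pairs $(s_i,s_j)$ and $(t_i,t_j)$. Every edge between different teeth is covered by (5) in at least one orientation with $\ell(u)\le\ell(w)$.

Put $\lambda=(A+B)/2$ and $\varphi=(B-A)/2$. Then $\varphi(s_i)=0$ and $\varphi(t_i)=\Lambda$. We show that $\varphi(v)$ depends only on the level of $v$.

Let $v<v'$ be consecutive nodes of $T_i$ with the same level. Take a basic tour that ascends $T_i$ between nodes $s_j$ and $t_l$ of other teeth. Let $y$ precede $v$ and let $z$ follow $v'$ on this tour. Interchanging $v$ and $v'$ preserves tightness, so

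$$f(y,v')-f(y,v)=f(v',z)-f(v,z).$$

By (4) and (5), this reads $B(v')-B(v)=A(v')-A(v)$, that is, $\varphi(v)=\varphi(v')$. In particular, $\varphi$ is 0 on level 0 and $\Lambda$ on level $h$. If $u$ and $w$ lie in different teeth on the same intermediate level, both $(u,w)$ and $(w,u)$ are admissible, and (5) gives $\varphi(u)=\varphi(w)$.

Let $a_{H_r}$ be the value of $\varphi$ on level $r$ minus its value on level $r-1$. Since $A(u)+B(w)=\lambda_u+\lambda_w+\varphi(w)-\varphi(u)$, Equations (4) and (5) say that $f-c^{a,b}$ is nodal. Thus $c^{a,b}$ is flat. If $R$ is a saturated interval of $T_i$, its split tours are tight by (3). Comparing one of them with a basic tour gives $a(R)=b_i$. Hence $(a,b)\in\mathcal D$. □

### 3.2. Lifting the free nodes.

THEOREM 3.2. *For every star inequality, every flat vector is standard.*

PROOF. We use induction on the number of free nodes, starting from Theorem 3.1. Let $f$ be flat and let $y$ be free. Complementing all handles interchanges top and central nodes without changing the inequality, so we may assume that $y$ is central.

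The configuration on $V^\circ=V\setminus\{y\}$ has the same $c_0$ and the same $\mathcal D$. Let $F$ be the set of edges of $V^\circ$ that have a central end and do not lie within a tooth. Inserting $y$ into an edge $(u,w)\in F$ of a tight tour of $V^\circ$ gives a tight tour of $V$, and changes the $f$-length by

$$\sigma(u,w)=f(u,y)+f(y,w)-f(u,w).$$

We find a subset of $F$ on which $\sigma$ is constant and which intersects every tight tour of $V^\circ$.

*Case* A. *The node $y$ is the only free central node.* We use $F$ itself. Let $s_1,\dots,s_k$ be any choice of roots and let $i,j,l$ be distinct. Let $w$ be a node of $T_i\setminus\{s_i\}$ or a free top node. Lemma 2.4 gives, after joining the paths of type (iii), a bouquet of $V^\circ$ with two paths, one with ends $s_i,w$ and one with ends $s_j,s_l$. (If $k\ge5$, put $s_j$ and $s_l$ in different pairs.)

Link these four ends to $y$, obtaining a walk $W$. For any end $z$ of the first path and any end $z'$ of the second, replacing $(z,y)$ and $(y,z')$ by $(z,z')$ gives a tight tour of $f$-length $f(W)-\sigma(z,z')$. Hence

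$$\sigma(s_i,s_j)=\sigma(s_i,s_l)=\sigma(w,s_j).$$

So $\sigma$ has a common value on all pairs of roots and on all these edges $(w,s_j)$. Changing one root leaves some pair of roots unchanged, so this value does not depend on the roots. Every edge of $F$ has one of these two forms for a suitable choice of roots. Thus $\sigma$ is constant on $F$.

If a tight tour of $V^\circ$ avoided $F$, at least two of its edges would go from the central part of each tooth into $H_1$. It would cross $H_1$ at least $2k>k+1$ times, contrary to Lemma 2.2.

*Case* B. *There is another free central node $y'$.* We use the edges of $V^\circ$ at $y'$. If $u$ and $w$ are the neighbors of $y'$ in a tight tour of $V^\circ$, inserting $y$ on either side of $y'$ gives $\sigma(u,y')=\sigma(w,y')$. By Lemma 2.5(b), $\sigma$ is constant on these edges.

In both cases the restriction of $f$ to $V^\circ$ is flat, and so standard by induction. Subtracting a standard vector from $f$, we may assume that $f$ vanishes on the edges of $V^\circ$. The new vector is still flat, so the conclusions above apply to it, and now $\sigma(u,w)=f(u,y)+f(y,w)$.

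In Case A, the graph $(V^\circ,F)$ is connected and contains a triangle, so $f(u,y)$ is independent of $u$. In Case B, $f(u,y)$ has a common value $\mu$ for $u\ne y'$. A bouquet of Lemma 2.4 has at least two paths besides $y$ and $y'$. It thus yields a tight tour in which $y$ and $y'$ are adjacent and one in which they are not. Their $f$-lengths are $\mu+f(y,y')$ and $2\mu$, so $f(y,y')=\mu$. In either case $f$ is nodal. □

## 4. Composition of star inequalities.

The decomposition used below corresponds to the 2-sum of Naddef and Rinaldi [10]. We do not assume that there is a free central node. On each side, a central node borrowed from the other side takes its role.

THEOREM 4.1. *For every star-tree inequality, every flat vector is standard.*

PROOF. We use induction on the number of nests, starting from Theorem 3.2. Suppose that there are at least two nests, and let $f$ be flat.

Since the incidence graph is a tree, there is a nest $\mathcal N$ such that exactly one of the teeth meeting it, say $T$, meets another nest. Fix a central node $u\in T$. Let $X_1$ be the union of the handles of $\mathcal N$ and of the teeth other than $T$ that meet $\mathcal N$. Let $X_2=V\setminus(X_1\cup\{u\})$. Throughout the proof, $\{i,j\}=\{1,2\}$.

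The set $U_i=X_i\cup\{u\}$ carries a star-tree configuration with the inherited weights, in which $T$ is replaced by $T\cap U_i$. Its only nest is $\mathcal N$ if $i=1$, and it has all the other nests if $i=2$. The right-hand sides satisfy

$$c_0=c_0^1+c_0^2-2\beta_T.$$

Choose a central node $q_i\in X_i$ in a tooth other than $T$. Extend the configuration on $U_i$ to $V_i=U_i\cup\{q_j\}$ by treating $q_j$ as a free central node. The inequality on $V_i$ has right-hand side $c_0^i$, and its coefficients are those of $c$ with $o$ in place of $q_j$.

Let $r\in T\cap X_j$. Apply Lemma 2.4 on $U_j$, with $u$ and $q_j$ among the roots, and join all paths other than $P_0$. This gives a bouquet of two paths: a path $R$ on $T\cap U_j$ from $u$ to $r$, and a path $Q$ on $X_j\setminus T$ from $q_j$ to some node $\bar q\ne q_j$. Since $\|R\|=c(R)+c(r,u)+2\beta_T$,

$$c(R)+c(r,u)+\|Q\|=c_0^j-2\beta_T.$$

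An *expansion* of a tight tour of $V_i$ is obtained by substituting $R$ for $u$ and $Q$ for $q_j$, each in either orientation. By the triangle inequality its length is at most $c_0^i+c_0^j-2\beta_T$, so it is a tight tour of $V$.

CLAIM 4.1. *The difference $f(v,r)-f(v,u)$ is the same for all $v\in V_i\setminus\{u\}$. The difference $f(v,\bar q)-f(v,q_j)$ is the same for all $v\in U_i$.*

PROOF. Let $v$ and $v'$ be the neighbors of $u$ in a tight tour of $V_i$. Expand this tour. If one of $v,v'$ is $q_j$, orient $Q$ so that its end $q_j$ is next to $R$. Comparing the two orientations of $R$ gives

$$f(v,r)+f(u,v')=f(v,u)+f(r,v').$$

The first assertion now follows from Lemma 2.5(b), applied to $u$ in $V_i$. For the second, reverse $Q$ instead, keeping the end $u$ of $R$ next to $Q$ if $u$ is a neighbor of $q_j$. Then apply Lemma 2.5(b) to $q_j$ in $V_i$. □

Every tight tour $C$ of $V_i$ has an expansion in which an edge $(v,u)$ with $v\ne q_j$ becomes $(v,r)$, and an edge $(v',q_j)$ with $v'\ne u$ becomes $(v',\bar q)$. Call such an expansion *separated*. By Claim 4.1, its $f$-length differs from $f(C)$ by a constant. Hence the restriction of $f$ to $V_i$ is flat. By induction it is standard, say with weighting $(a^i,b^i)$.

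CLAIM 4.2. $b_T^1=b_T^2$.

PROOF. Choose $r_i\in T\cap X_i$ for $i=1,2$. Equation (2), applied in $V_i$, gives

$$2b_T^i=f(r_i,q_j)+f(u,q_i)-f(r_i,u)-f(q_1,q_2).$$

Claim 4.1, with $r=r_j$ and $v\in\{r_i,q_i\}$, gives

$$f(r_1,r_2)=f(r_i,u)+f(q_i,r_j)-f(q_i,u).$$

Equating the last expression for $i=1$ and $i=2$ shows that $2b_T^1=2b_T^2$. □

END OF PROOF OF THEOREM 4.1. By Claim 4.2, the two weightings combine into one weighting $(a,b)\in\mathcal D$. On $V_i$, the vectors $c^{a,b}$ and $c^{a^i,b^i}$ differ only by a constant on the edges at $q_j$. Hence $f-c^{a,b}$ is nodal on each $V_i$. The two node functions agree on $V_1\cap V_2=\{u,q_1,q_2\}$, because a node function on a triangle is determined by the three edge values. After subtracting a standard vector, we may therefore assume that $f$ vanishes on all edges within $V_1$ and within $V_2$.

Apply Claim 4.1 to this new flat vector. Taking $v=q_j$ in its first assertion and $v=u$ in its second shows that both differences are zero. Since $i$ and $r$ were arbitrary, $f$ vanishes on every edge between $X_1$ and $X_2$ that has an end in $T$. Moreover, a separated expansion has $f$-length 0, so every tight tour has $f$-length 0.

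It remains to consider $y_1\in X_1\setminus T$ and $y_2\in X_2\setminus T$. By Lemma 2.5(a), there is a Hamiltonian path $P_i$ of $U_i$ from $u$ to $y_i$ with $\|P_i\|=c_0^i$. The tour formed by $P_1$, $P_2$, and $(y_1,y_2)$ has $c$-length at most $c_0^1+c_0^2-2\beta_T$, so it is tight. Its $f$-length is $f(y_1,y_2)$, which must then be 0. Thus $f=0$. □

PROOF OF THEOREM 2.1. Tight tours exist by Lemma 2.4. By Lemma 2.3 and Theorem 4.1, the flat vectors form a space of dimension $n+\dim\mathcal D$. The face of STSP($n$) therefore has dimension $|E|-n-\dim\mathcal D$.

Now let $f$ be constant on the tight walks. Then $f$ is flat, so it is the sum of some $c^{a,b}$ with $(a,b)\in\mathcal D$ and a nodal vector with node function $\lambda$. By Lemma 2.3(a), the nodal part is itself constant on the tight walks. We show that $\lambda_v=0$ for every $v$.

Let $S\ne T$ be teeth meeting a nest $\mathcal N$, and let $t\in S$ be a top node of $\mathcal N$. By Lemma 2.4, the edge $(t,s_T)$ lies in a tight tour. If $v$ is free or lies in $S\cup T$, and is central or lies in a handle of $\mathcal N$, then

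$$c(t,s_T)=c(t,v)+c(v,s_T).\tag{6}$$

For any given $v$ we can arrange this with $v\notin\{t,s_T\}$: if $v$ is not free, take its tooth as $S$ when $v$ is central, and as $T$ otherwise. Replacing $(t,s_T)$ by $(t,v)$ and $(v,s_T)$ gives a tight walk and changes the nodal part by $2\lambda_v$. So $\lambda_v=0$.

The vectors constant on the tight walks are thus exactly the $c^{a,b}$ with $(a,b)\in\mathcal D$. The face of GTSP($n$) has dimension $|E|-\dim\mathcal D$. □

For a nest $\mathcal N$, define $\mathcal D_{\mathcal N}$ as in Definition 2.2, using only the handles of $\mathcal N$, the teeth meeting $\mathcal N$, and the intervals contained in $\mathcal N$.

COROLLARY 4.2. *We have $\dim\mathcal D-1=\sum_{\mathcal N}(\dim\mathcal D_{\mathcal N}-1)$. Hence a star-tree inequality defines a facet of* STSP($n$) *if and only if $\dim\mathcal D_{\mathcal N}=1$ for every nest.*

PROOF. In the decomposition above, $\mathcal D$ is obtained from the product of the spaces for $U_1$ and $U_2$ by imposing $b_T^1=b_T^2$. This equation is nontrivial because $\beta_T>0$. The formula follows by induction. □

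REMARK 4.1. In a PWB inequality all intervals are saturated. Let $(a,b)\in\mathcal D$ with $a(\mathcal N)=0$. The intervals of a tooth partition $\mathcal N$ and have equal weights, so $b=0$ and $\sum_{H\ni v}a_H=0$ for every node $v$ of a tooth. Hence $a=0$ and $\dim\mathcal D=1$, which is Theorem 3.3 of [12]. If every nest has one handle and all weights are 1, Corollary 4.2 gives the clique-tree theorem of [5], whether or not some node lies outside all handles and teeth.

## 5. The facets supported by a star.

So far the parity of the number of teeth, the interval property, and the right-hand side were prescribed. For one nest, the facet property forces all three.

THEOREM 5.1. *Let $H_1\supsetneq\dots\supsetneq H_h$, $h\geq1$, be subsets of $V$. Let $T_1,\dots,T_k$, $k\ge3$, be pairwise disjoint sets that together cover $H_1\setminus H_h$, each of which intersects both $H_h$ and $V\setminus H_1$. Let all $\alpha_r$ and $\beta_i$ be positive, and let $\gamma$ be real. Then*

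$$\sum_{r=1}^h\alpha_r\,x(\delta(H_r))+\sum_{i=1}^k\beta_i\,x(\delta(T_i))\ge\gamma\tag{7}$$

*defines a facet of* STSP($n$) *if and only if:*

(a) *$k$ is odd and $\gamma=(k+1)\sum_r\alpha_r+2\sum_i\beta_i$;*

(b) *each $\beta_i$ is the largest weight $\alpha(R)$ of an interval $R$ of $T_i$;*

(c) *the equations $a(R)=b_i$, taken over all $i$ and all intervals $R$ of $T_i$ with $\alpha(R)=\beta_i$, have only the multiples of $(\alpha,\beta)$ as solutions.*

PROOF. Sufficiency follows from Theorem 2.1. Suppose that (7) defines a facet. Order the teeth as in §3.1, and put $L=\sum_r\alpha_r$.

The equations $x(s_1,t_2)=0$ and $x(s_2,t_1)=0$ define different proper faces, so a facet cannot lie in both. We may thus assume that some tight tour $C$ contains $e=(s_1,t_2)$.

Fix a tooth $T_l$. Remove from $C$ the nodes of $T_l$ other than the ends of $e$, and reinsert them in increasing order between $s_1$ and $t_2$. Removing nodes does not increase the number of crossings of any cut. The reinsertion does not change it for any handle or any other tooth. The new tour crosses $T_l$ exactly twice. Since $C$ has minimum length and $\beta_l>0$, the tour $C$ also crosses $T_l$ exactly twice.

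Thus $C$ contains a Hamiltonian path of every tooth. Each of these paths crosses every handle, and so does $e$. Hence

$$\gamma\ge(k+1)L+2\sum_i\beta_i.$$

If $k$ were even, ascending and descending the teeth alternately would give a tour of length $kL+2\sum_i\beta_i<\gamma$. Here and below, free nodes are inserted at no cost into an edge $(s_i,s_j)$ or $(t_i,t_j)$. So $k$ is odd, and a basic tour shows that (a) holds. The split tours and (3) give the interval property. Therefore (7) is a star inequality, and (c) follows from Theorem 2.1. If some tooth had no saturated interval, its variable $b_i$ would be unconstrained, contrary to (c). This proves (b). □

For rational data, these conditions and those of Corollary 4.2 can be checked in polynomial time by Gaussian elimination. The stars that fail the test are implied by those that pass it and by subtour inequalities.

COROLLARY 5.2. *Every star inequality is a nonnegative combination of the inequalities $x(\delta(T_i))\ge2$ and of facet-defining star inequalities having the same teeth and a subfamily of its handles.*

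PROOF. The weightings with $a\ge0$ and $a(R)\le b_i$ for all intervals $R$ of each $T_i$ form a pointed polyhedral cone. The inequality $c^{a,b}x\ge\rho(a,b)$ depends linearly on $(a,b)$, so it suffices to consider an extreme ray.

If $a=0$, the ray gives one of the inequalities $x(\delta(T_i))\ge2$. Otherwise all $b_i$ are positive. Discard the handles of weight zero. What remains is a star inequality whose intervals are the nonempty remainders of the old ones. Its space $\mathcal D$ is the solution space of the constraints active on the ray, and so has dimension 1. □

To give examples, we describe a star by an odd number $k\ge3$ of finite sets $P_i\subset[0,L]$, each containing 0 and $L$. The tooth $T_i$ has one node at each height in $P_i$. Every positive height $\tau$ that occurs gives the handle of all nodes of height at least $\tau$, with weight equal to the distance from $\tau$ to the next lower height that occurs. The intervals of $T_i$ correspond to the gaps between consecutive points of $P_i$, and we let $\beta_i$ be the length of a longest gap. Then $\mathcal D$ is isomorphic to the space of functions $\varphi$ on $\bigcup_i P_i$ with $\varphi(0)=0$ that have, for each $i$, equal increments over the longest gaps of $P_i$. The PWB inequalities arise when every $P_i$ is equally spaced.

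EXAMPLE 5.1. Let $P_1=\{0,1,\dots,L\}$, and let the other $P_i$ be arbitrary subsets of $P_1$ containing 0 and $L$. The first tooth forces $\varphi$ to be linear, so the inequality always defines a facet. For instance, $\{0,1,2,3\}$, $\{0,1,3\}$, $\{0,3\}$ give a facet of STSP(9) with $\beta=(1,2,3)$ and right-hand side 24. In contrast, each of the sets $\{0,1,3\}$, $\{0,2,3\}$, $\{0,3\}$ has only one longest gap. They give a face of STSP(8) of codimension 3.

EXAMPLE 5.2. Let $N\ge3$. Take the set $\{0,\frac14,\frac12,\frac34,1\}$ and, for each $\varepsilon\in\{2^{-3},\dots,2^{-N}\}$, the two sets

$$\{0,\ 2\varepsilon,\ \tfrac12+\varepsilon,\ 1\},\qquad\{0,\ \varepsilon,\ \tfrac14+\varepsilon,\ \tfrac12+\varepsilon,\ \tfrac34,\ 1\}.$$

There are $2N-3$ teeth and $n=10N-15$ nodes. Suppose that $\varphi(1)=0$. The first tooth makes $\varphi$ vanish at the multiples of $\frac14$. If $\varphi(2\varepsilon)=0$, the four-point set gives $\varphi(\frac12+\varepsilon)=0$. The six-point set then gives $\varphi(\frac14+\varepsilon)=\varphi(\varepsilon)=0$. By induction $\varphi=0$, so $\dim\mathcal D=1$ and the inequality defines a facet.

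The ratio of its largest to its smallest positive coefficient is at least $2^N=2^{(n+15)/10}$. For a PWB inequality this ratio is at most $3n$, since with $L=1$ its positive coefficients lie between $1/n$ and 3. Both are measured in the same normalization: by (6), every star inequality is in the tight triangular form of [11].

## 6. Conclusions.

The facet property of a star or star-tree inequality depends only on whether the saturated intervals determine the weights up to scaling. The PWB inequalities are the stars in which all intervals are saturated.

Our results do not include the edge cloning of [12], nor all of its 2-sums, some of which lead to nested teeth. Theorem 5.1 is proved for one nest only. It would be interesting to classify the facets supported by several nests with arbitrary positive weights, and to find which binested inequalities admit a dimension formula like that of Theorem 2.1.
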